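# MultiZenoTravel: High-Multiplicity Instances are NEXP-Complete on a Line with a Fixed Number of Cities

Claude

*Autonomous unpublished manuscript*

**Abstract.** MultiZenoTravel is a multi-objective planning benchmark in which $p$ identical one-seat planes carry $t$ identical passengers from one city to another. It is meant to come with its true Pareto front on any network. In this work, we determine how hard that goal is.

First, we prove that, with numbers written in binary, deciding whether the least makespan on the front equals an explicit lower bound is NEXP-complete. This holds for a fixed number of cities placed on a line, where even the fractional relaxation is EXP-complete. For this encoding there is therefore, unconditionally, no polynomial-time solver and no polynomial certificate. Unless EXP = NEXP, there is also no exact solver whose time is polynomial in $t$ and in the durations for each fixed number of cities.

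Second, we show that on general networks the front has no polynomial-time approximation scheme unless P = NP, even with numbers in unary. Finally, we give elementary bounds that locate the front of any instance within a factor $1+4p/(2t-p)$.

## 1 Introduction

A benchmark is most informative when its optimal solutions are known, because a solver can then be measured against the truth and not only against other solvers. With several objectives, the truth is the Pareto front, the set of non-dominated objective vectors. Multi-objective planning and search are active subjects [GHTT22], and their evaluation remains a concern [PHK+26].

MultiZenoTravel was designed to supply such fronts. Its planes are identical, its passengers are identical, and all of them share one origin and one destination. The hope is that a dedicated solver can exploit this symmetry by counting objects, and so stay far ahead of the planners under test as the numbers of planes and passengers grow.

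We show that this hope fails in general. A passenger may be left in a city by one plane and collected by another, and must arrive before being collected. This condition lets a fleet on a line simulate any nondeterministic exponential-time computation.

### 1.1 Previous Works

The benchmark was introduced in [SSV06] and developed in [KSV+13]. Quemy and Schoenauer [QS15] gave a solver for a class of *symmetric* instances, where each central city is as far from the origin as from the destination. Quemy, Schoenauer and Dreo [QSD23] proposed to extend this ZenoSolver to non-symmetric cliques and to arbitrary graphs.

Their method rests on the statement that Pareto-optimal plans land $2t-p$ times in central cities, up to one exceptional pattern. On a clique with $n$ central cities, it adds $O(n^2)$ auxiliary cities and examines $t^{O(n^2)}$ multisets of cities. Its running time is thus polynomial in $t$ for fixed $n$. We know of no published complexity lower bound for the problem.

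Helmert [Hel03] proved NP-hardness results for transportation domains whose objects have their own origins and destinations. Gørtz, Nagarajan and Ravi [GNR11] gave approximation algorithms for the makespan of such problems with handovers. A different relay problem on a line, where exchanges may happen anywhere, is studied in [CGK+20].

Problems whose identical objects are counted in binary are said to have *high multiplicity*. For bin packing with a fixed number of item sizes, a bounded number of bin patterns suffices [ES06], and Goemans and Rothvoß [GR13] gave a polynomial-time algorithm. Their result extends to many scheduling problems [GR13, KKL+19]. One might expect the same of MultiZenoTravel with a fixed number of cities.

Our proofs use three known ideas: computation tableaux [Coo71], the packing of several equations into the digits of one [Kar72], and the idea of Gottesman and Irani [GI09] that fixed local rules and one binary size parameter can carry NEXP-hardness.

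### 1.2 Our Contribution

Let $L$ be the shortest flying time from the origin to the destination. No plan has a makespan below $M_0=(2t-p)L/p$.

Our main result, Theorem I, is that deciding whether $M_0$ is attained is NEXP-complete, for binary data and a fixed number of cities on a line. Without the condition that passengers arrive before they are collected, this question is bin packing with a fixed number of sizes, which is polynomial [GR13]. The theorem also holds for non-symmetric cliques that satisfy the triangle inequality. It concerns an end point of the front, so it does not depend on the choice of the second objective.

The theorem has consequences for explicitly listed planes and passengers too (Corollary I). An exact solver that is polynomial in $t$ for fixed $n$, as ZenoSolver aims to be, would imply EXP = NEXP. Moreover, plans of least makespan may need $p^{\Omega(1)}$ different itineraries on a fixed number of cities.

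As a second contribution, we study approximate fronts. On general networks, approximating the least makespan within a factor below $287/286$ is NP-hard, even with unary data (Theorem II). We complement this with two simple bounds valid for every instance (Theorem III).

Our hardness results do not cover symmetric cliques. The fixed number of cities in Theorem I is large, and we have not tried to reduce it.

### 1.3 Outline

Section 2 defines the problem and characterizes the plans of makespan $M_0$. Section 3 introduces an auxiliary problem on multisets. Section 4 encodes it on a line and proves the main theorem. Section 5 treats approximation on general networks.

## 2 MultiZenoTravel Problems

In this section, we fix the model and prove the lower bound. We then describe the plans that attain it on the networks we need.

### 2.1 Instances

An instance consists of:

- a connected undirected graph on an initial city $C_I$, a goal city $C_G$ and $n$ central cities;
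- a positive integer duration $d(e)$ for each edge, the largest being $d_{\max}$;
- a non-negative landing cost $c_v$ for each city, zero at $C_I$ and $C_G$;
- $p\ge1$ planes and $t\ge p$ passengers, all in $C_I$ at time $0$.

As in [QSD23], a plane holds at most one passenger and boarding takes no time. Planes and passengers may wait in any city, and passengers may change planes. A plan must bring every passenger to $C_G$. Its makespan is the time of its last landing, and its cost is the sum of its landing costs.

We write $M^*$ for the least makespan of a plan, which is also the least makespan on the Pareto front. Rounding all take-off times down preserves feasibility, so $M^*$ is an integer. We put
$$k=t-p,\qquad B=\frac{kL}{p},\qquad M_0=L+2B .$$

A *line* is an instance whose graph is a path from $C_I$ to $C_G$. When $C_I$ and $C_G$ are not adjacent, the *clique completion* of an instance joins every other pair of cities by an edge whose duration is their distance. It is a non-symmetric clique in the sense of [QSD23] and satisfies the triangle inequality. It has the same $L$ and $M^*$, since each of its flights can be replaced by a shortest path.

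**Property I:** Give the edges non-negative weights $w$, and let $L_w$ be the resulting distance from $C_I$ to $C_G$. The flights of any plan have total weight at least $(2t-p)L_w$. In particular, $M^*\ge M_0$.

**Proof:** Let $h(v)$ be the distance from $C_I$ to $v$. For each level $\theta\in(0,L_w)$, at least $t$ flights go from $\{h\le\theta\}$ to $\{h>\theta\}$. At most $p$ planes end in the second set, so at least $t-p$ flights go back. A flight along $uv$ crosses a set of levels of measure at most $|h(u)-h(v)|\le w(uv)$. Integrating over $\theta$ gives the bound. $\square$

### 2.2 Tight Plans

A plan is *tight* if its makespan is $M_0$.

**Definition:** (Graded instance) An instance is *graded* if its cities have heights $h$ such that:

- $0=h(C_I)<h(v)<h(C_G)=L$ for every central city $v$;
- the duration of each edge is the difference between the heights of its ends.

Every line is graded. In a graded instance, each flight is an *ascent* or a *descent*. The *clock* of a walk is the total duration of the descents it has completed so far. A plane that never waits and is in $v$ with clock $\tau$ is there at time $h(v)+2\tau$. In a given city, clocks therefore order such planes as time does.

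For a family of walks, let $\mathrm{out}_v(\tau)$ count the descents that start from $v$ at clock at most $\tau$. Let $\mathrm{in}_v(\tau)$ count those that end in $v$ at clock at most $\tau$.

**Definition:** (Synchronized family) A family of $p$ walks from $C_I$ to $C_G$ is *synchronized* if its descents form a flow of value $k$ from $C_G$ to $C_I$, and
$$\mathrm{in}_v(\tau)\le \mathrm{out}_v(\tau)\qquad\text{for every central city } v\text{ and every }\tau. \tag{1}$$

**Proposition I:** Consider a graded instance.

1. A synchronized family whose walks each have total descent at most $B'$ yields a plan of makespan at most $L+2B'$.
2. The walks of a tight plan form a synchronized family, and each has total descent exactly $B$.

**Proof:** Suppose that the planes never wait, end in $C_G$, are loaded on ascents and are empty on descents. In a central city $v$, each landing is then followed at once by a take-off. Hence the number of loaded landings minus the number of loaded take-offs, up to clock $\tau$, is $\mathrm{out}_v(\tau)-\mathrm{in}_v(\tau)$. This is the number of passengers waiting in $v$.

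For the first point, fly the walks in this way. By (1), no central city runs short of passengers. Since $k$ descents leave $C_G$ and $k$ reach $C_I$, exactly $p+k=t$ ascents leave $C_I$ and $t$ reach $C_G$. The plan is therefore valid.

For the second point, the total flying time is at most $pM_0=(2t-p)L$. Repeat the proof of Property I with the heights $h$. All its inequalities must be equalities. So every plane flies throughout $[0,M_0]$, and every level is crossed exactly $t$ times upwards and $k$ times downwards.

It follows that all planes end in $C_G$, each with total descent $B$. The $t$ passengers need all $t$ upward crossings of each level, so ascents are loaded and descents are empty. The number of passengers in a central city is never negative and is finally zero. This gives (1) and flow conservation. $\square$

We call *separator* an edge of duration $B$.

**Property II:** Suppose that each walk has total descent $B$ and that the descents form a flow. Then (1) holds at $v$ if all descents starting from $v$ use separators, or if all descents ending in $v$ do.

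**Proof:** The descent of a separator is the only descent of its walk, so it starts at clock $0$ and ends at clock $B$. In the first case, $\mathrm{out}_v$ has its final value from clock $0$. In the second, $\mathrm{in}_v$ is zero before clock $B$. The two final values are equal. $\square$

### 2.3 An Example

Take the clique completion of the line $C_I,C_1,C_2,C_G$ with unit durations, and let $p=3$ and $t=4$. Then $B=1$ and $M_0=5$. The following walks give a tight plan:
$$
\begin{aligned}
&C_I\to C_1\to C_I\to C_1\to C_G,\\
&C_I\to C_2\to C_1\to C_G,\\
&C_I\to C_2\to C_G\to C_2\to C_G.
\end{aligned}
$$

By Proposition I, in every tight plan each plane descends exactly one unit edge, and so lands at least twice in central cities. Some Pareto-optimal plan thus has at least $6>2t-p$ central landings. No plane returns from $C_G$ to $C_I$, so this is not the exceptional pattern of [QSD23, Section 2.3].

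The characterization proposed there therefore fails without symmetry. The next two sections show that the difficulty goes well beyond a missing pattern.

## 3 Equal Marginals

Both of our reductions start from the following problem.

**Definition:** (Equal Marginals) An instance consists of positive integers $N,U$ and a set $R\subseteq\{0,\dots,U\}^4$. For an integer $\lambda\ge1$, a *$\lambda$-solution* is a list of $\lambda N$ points of $R$, with repetitions allowed, whose four coordinates give the same multiset of values.

A *segment* is a set $\{q+u(1,1,1,1): u=0,\dots,\eta\}$, described by $q$ and $\eta$.

**Proposition II:** There is a constant $J$ with the following properties.

1. If $R$ is given as a union of $J$ segments and numbers are in binary, the existence of a $1$-solution is NEXP-hard.
2. With the same encoding, the existence of a $\lambda$-solution for some $\lambda$ is EXP-hard.
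3. If $R$ is listed point by point and numbers are in unary, the existence of a $1$-solution is NP-hard.

**Proof:** *Computations as words.* Fix a deterministic one-tape machine $V$ that starts on cell $1$ and never moves to the left of it. Halting configurations repeat forever. Configurations are written over an alphabet $\Sigma$ of tape symbols and state–symbol pairs. Acceptance is marked by a special letter in cell $1$. The next letter of a cell is a fixed function $\Phi$ of the letters of that cell and its two neighbours.

Consider a product $\Sigma_0\times\dots\times\Sigma_{S-1}$ of initial configurations. We take $S$ large enough that, on each of them, $V$ halts within $S-3$ steps and cells $0$ and $S-1$ stay blank. Put $N=S^2$.

Writing the first $S$ configurations of a run one after the other gives a word $\omega_0\dots\omega_{N-1}$. Since the border cells are blank, this word satisfies
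$$\omega_{u+S+1}=\Phi(\omega_u,\omega_{u+1},\omega_{u+2})\qquad(0\le u<N-S-1), \tag{2}$$
and (2) determines it from $\omega_0,\dots,\omega_S$.

Let $\Sigma_S$ contain only the blank, let $\Sigma_{N-S+1}$ contain only the accepting letter, and let $\Sigma_u=\Sigma$ at the remaining positions. Call a word *valid* if it satisfies (2) and $\omega_u\in\Sigma_u$ for all $u$. A valid word exists if and only if $V$ accepts one of the initial configurations.

*Words as lists of points.* Number the letters from $0$, and put $U=|\Sigma|N-1$ and $\delta=(0,1,2,S+1)$. Take any position $0\le u<N$ and any letters $a_1,\dots,a_4$ such that

- $a_1\in\Sigma_u$, and
- $a_4=\Phi(a_1,a_2,a_3)$ if $u+S+1<N$.

For each such choice, $R$ contains the point with coordinates
$$a_iN+\big((u+\delta_i)\bmod N\big),\qquad i=1,\dots,4 .$$
A valid word gives a $1$-solution: for each $u$, take $a_i=\omega_{(u+\delta_i)\bmod N}$.

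Conversely, consider a $\lambda$-solution. Comparing its first two coordinates modulo $N$ shows that its multiset of positions is invariant under $u\mapsto u+1 \bmod N$. So each position occurs exactly $\lambda$ times.

Let $X_u$ be the set of letters $a$ such that $aN+u$ lies in the common multiset. The first coordinate shows that $\emptyset\ne X_u\subseteq\Sigma_u$. The fourth shows that
$$X_{u+S+1}\subseteq\Phi(X_u\times X_{u+1}\times X_{u+2})\qquad(0\le u<N-S-1).$$
If all the $X_u$ are singletons, they spell a valid word. This is the case when $\lambda=1$. By induction on $u$, it is also the case for every $\lambda$ when there is only one initial configuration.

*The three statements.* For point 3, let $V$ verify satisfiability. The initial configurations hold a given formula followed by an arbitrary assignment.

For point 1, padding gives a NEXP-complete language decidable in nondeterministic time $2^{O(\ell)}$ on words of length $\ell$. Identify a binary word with the integer $\nu$ obtained by prefixing it with a $1$. There are a polynomial-time machine $V$ and a constant $c$ such that $\nu$ is in the language if and only if $V$ accepts $1^\nu\#y$ for some $y\in\{0,1\}^{\nu^c}$. We take for $S$ a suitable polynomial in $\nu$.

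The positions then split into at most nine intervals on which $\Sigma_u$ is constant. Cutting also at $N-1$, $N-2$ and $N-S-1$ gives at most twelve intervals. On each of them, a fixed admissible choice of $a_1,\dots,a_4$ gives a segment. Thus $R$ is a union of at most $12|\Sigma|^4$ segments, computable in time polynomial in $\log\nu$.

For point 2, do the same with an EXP-complete language decidable in time $2^{O(\ell)}$, and without $y$. There is then only one initial configuration. Repeating segments if necessary, we may use the same $J$ in both cases. $\square$

## 4 MultiZenoTravel on a Line

This section proves our main result.

**Theorem I:** There is a constant $n_0$ such that the following holds for lines with $n_0$ central cities, and for their clique completions, with numbers in binary.

1. Deciding whether $M^*=M_0$ is NEXP-complete.
2. Deciding whether $M^*=M_0$ holds with $\lambda p$ planes and $\lambda t$ passengers for some integer $\lambda\ge1$ is EXP-complete.

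The second question is the fractional relaxation of the first.

Fix an instance of Equal Marginals with segments $(q^j,\eta_j)$, $1\le j\le J$. Add the *diagonal* segment, with $q^0=0$ and $\eta_0=U$. We will force $2N$ planes to choose one point each. Such a plane displays a coordinate of its point through the time at which it reaches a given city. Condition (1) then compares two multisets of times.

### 4.1 Encoding a Point in a Duration

Consider $m=J+36$ non-negative integer variables, in this order:
$$y_1,f_1,g_1,\bar y_1,\quad\dots,\quad y_8,f_8,g_8,\bar y_8,\quad \xi_0,\dots,\xi_J,\quad u,\bar u,r .$$
We write $z=(z_1,\dots,z_m)$ for this vector and impose
$$
\begin{aligned}
&\textstyle\sum_j\xi_j=1,\qquad u+\bar u=\sum_j\eta_j\xi_j,\qquad u+\bar u+r=U,\\
&y_\gamma+\bar y_\gamma=2U,\qquad f_\gamma+g_\gamma=1 &&(1\le\gamma\le8),\\
&\textstyle y_i=y_{i+4}=2\big(u+\sum_j q^j_i\xi_j\big),\qquad f_i=g_{i+4}=\xi_0 &&(1\le i\le4).
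\end{aligned}\tag{3}
$$

A solution of (3) is exactly a choice of a segment $j\in\{0,\dots,J\}$ and of a point $x=q^j+u(1,1,1,1)$ on it. It has $y_i=y_{i+4}=2x_i$. The entries of every solution sum to $Z=17U+9$.

**Property III:** One can compute in polynomial time positive integers $\Lambda,\beta,w_1,\dots,w_m$ such that:

1. a vector $z\in\mathbb N^m$ satisfies $w\cdot z=\beta$ if and only if it solves (3);
2. any sum of $\kappa\le Z$ of the $w_e$, with repetitions allowed, differs from $\kappa\Lambda$ by less than $\Lambda/4$.

**Proof:** Write (3) as $Az=b$, with rows $A_i$, and let $D=1+Z\max|A_{ie}|+\max|b_i|$. Put
$$\alpha=\sum_iD^iA_i,\qquad \alpha_0=\sum_iD^ib_i,\qquad \mu=\max(1,|\alpha_0|,|\alpha_1|,\dots,|\alpha_m|),$$
$$\Lambda=4\mu(Z+1),\qquad w_e=\Lambda+\alpha_e,\qquad \beta=\Lambda Z+\alpha_0 .$$
The second point follows from $\mu Z<\Lambda/4$. Every solution of (3) clearly satisfies $w\cdot z=\beta$.

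Conversely, let $w\cdot z=\beta$ and $\kappa=\sum_e z_e$. Since $w_e\ge\Lambda/2$, we have $\kappa\le2Z+1$. Hence
$$\Lambda|\kappa-Z|=|\alpha\cdot z-\alpha_0|\le\mu(2Z+2)<\Lambda .$$
So $\kappa=Z$ and $\sum_iD^i(Az-b)_i=0$. Each $(Az-b)_i$ is less than $D$ in absolute value, and the first non-zero one would be a multiple of $D$. They are therefore all zero. $\square$

### 4.2 Constructing the Line

Define
$$W=\sum_{e=1}^m w_e,\qquad K=(2N+1)\beta+1,\qquad k=2NK,$$
$$w_0=kW,\qquad H=kw_0+kW-2N\beta,\qquad B=KH .$$
Since $K$ divides $k$ and $0<2N\beta<k$, we have
$$\beta<K<w_0,\qquad 2\beta<kw_0<H<(k+1)w_0,\qquad H-\beta\equiv1\pmod K. \tag{4}$$

From $C_I$ to $C_G$, lay down:

1. a *first edge* of duration $Kw_0$;
2. for each variable $z_e$ in order, a *variable edge* of duration $Kw_e$, named after the variable;
3. a *last edge* of duration $H-\beta$.

Insert an edge of duration $B$ between any two consecutive edges of this list, except between $f_\gamma$ and $g_\gamma$. The common end of $f_\gamma$ and $g_\gamma$ is the *meeting city* $v_\gamma$. There are $s=m-7$ inserted edges, and the line has $n_0=2J+66$ central cities.

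Take $p=ks+2N+1$ and $t=p+k$. Then
$$kL=ksB+K(H+2N\beta)+2NK(H-\beta)=pB .$$
So $k$ and $B$ have the meaning of Section 2, and the inserted edges are the separators. Multiplying $p$ and $t$ by $\lambda$ leaves $B$ and $M_0$ unchanged. As $J$ is constant, all these numbers are bounded by a polynomial in $N$ and $U$.

**Definition:** (Worker) A *worker* is a walk from $C_I$ to $C_G$ such that:

- it descends neither the first edge nor any separator;
- its numbers of descents of the variable edges solve (3);
- it descends the last edge $K$ times.

A worker has total descent $K\beta+K(H-\beta)=B$, and it determines a point $x$. We call it *diagonal* if $\xi_0=1$ and *ordinary* otherwise. The point of an ordinary worker lies in $R$.

**Property IV:** A family of workers, taken alone, satisfies (1) at all eight meeting cities if and only if, for each $i$, its diagonal and ordinary workers have the same multiset of $i$-th coordinates.

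**Proof:** Let $\gamma\in\{i,i+4\}$. The descents that start from $v_\gamma$ are those of $f_\gamma$, and the descents that end there are those of $g_\gamma$. Each worker makes exactly one descent of these two edges. Call it a *giver* if it descends $f_\gamma$ and a *taker* otherwise.

A worker crosses each separator only once. Before this descent, it has therefore made exactly $o+2x_i$ descents, where $o=(\gamma-1)(2U+1)$. Measure clocks in units of $K\Lambda$. By Property III:

- a giver starts its descent within $1/4$ of $o+2x_i$;
- a taker ends its descent within $1/4$ of $o+2x_i+1$.

We claim that (1) at $v_\gamma$ is equivalent to
$$\#\{\text{takers with }x_i\le\sigma\}\le\#\{\text{givers with }x_i\le\sigma\}\qquad\text{for every integer }\sigma. \tag{5}$$
Indeed, (5) is (1) at clock $o+2\sigma+3/2$. Conversely, fix a clock by which some taker has ended its descent, and let $\sigma$ be the largest $x_i$ among such takers. All givers with $x_i\le\sigma$ have started by then, so (5) gives (1).

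At $v_i$ the givers are the diagonal workers, and at $v_{i+4}$ they are the ordinary ones. The two opposite inequalities (5) say exactly that the two multisets are equal. $\square$

### 4.3 Tight Plans of the Line

**Proposition III:** For every $\lambda\ge1$, the line has a tight plan with $\lambda p$ planes and $\lambda t$ passengers if and only if there is a $\lambda$-solution.

**Proof that a tight plan gives a solution:** By Proposition I, the walks are synchronized and each has total descent $B$. On a line, the flow condition says that each edge is descended exactly $\lambda k$ times. A walk that descends a separator makes no other descent. There are $\lambda ks$ such walks, which leaves $\lambda(2N+1)$ others.

Suppose that one of these others descends the last edge $\zeta$ times. The number $B$ and the durations of all other edges are multiples of $K$, so (4) shows that $K$ divides $\zeta$. Also $2K(H-\beta)>B$, so $\zeta\in\{0,K\}$. Exactly $\lambda k/K=2\lambda N$ walks therefore have $\zeta=K$. We call the remaining $\lambda$ walks *collectors*.

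Let a walk with $\zeta=K$ descend the first edge $z_0$ times and the variable edges $z_1,\dots,z_m$ times. Then $w_0z_0+w\cdot z=\beta$. Since $w_0>\beta$, we have $z_0=0$. By Property III, the walk is a worker.

All $\lambda k$ descents of the first edge thus belong to the collectors. None can make more than $k$ of them, because $(k+1)Kw_0>B$. So each makes exactly $k$, and it does so before crossing the first separator. Its clock at every meeting city is then at least $Kkw_0>K\beta$. The clock of a worker at a meeting city is at most $K\beta$.

Hence, at the meeting cities, (1) for $\tau\le K\beta$ involves only workers, and workers contribute nothing later. The workers alone therefore satisfy (1) there. By Property IV, there are $\lambda N$ workers of each kind. The multiset of $i$-th coordinates of the diagonal workers does not depend on $i$, so the points of the ordinary workers form a $\lambda$-solution. $\square$

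**Proof that a solution gives a tight plan:** We specify each walk by its number of descents of each edge. It treats the edges in order from $C_I$ to $C_G$, making its descents as round trips on a single edge. We take the following walks.

1. One ordinary worker for each point of the $\lambda$-solution, and one diagonal worker for each element of the common multiset. We divide them into $\lambda$ groups, each with $N$ workers of each kind.
2. One collector for each group. It descends the first edge $k$ times, and it descends each variable edge often enough to bring the total of its group to $k$.
3. For each separator, $\lambda k$ walks that descend it once.

The collectors are well defined, because the workers of a group descend a variable edge at most $2N\beta<k$ times. A collector has total descent $K(kw_0+kW-2N\beta)=B$. We thus have $\lambda p$ walks of total descent $B$, and each edge is descended $\lambda k$ times.

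Every central city other than the meeting cities is an end of a separator, and there (1) follows from Property II. At $v_\gamma$, the workers satisfy (1) by Property IV. Each collector satisfies it on its own, since it descends $f_\gamma$ exactly $k-N$ times and then $g_\gamma$ as many times. The family is synchronized, and Proposition I gives a tight plan. $\square$

### 4.4 Consequences

**Proof of Theorem I:** Hardness follows from Propositions II and III. Clique completion changes neither $M^*$ nor $M_0$.

For the upper bounds, we may assume that $M_0$ is an integer, since otherwise both answers are negative. A tight plan with integer times has at most $pM_0$ flights. It can be guessed and checked in exponential time.

Such a plan is also a non-negative integer solution of a linear system of exponential size. The variables count the planes and the passengers that wait in each city, or take off along each edge, at each time. The constraints express conservation of planes and passengers, delivery by time $M_0$, and the seat limit on each edge. Scaling $p$ and $t$ by $\lambda$ scales the right-hand side. So some $\lambda$ works if and only if the system for $\lambda=1$ has a non-negative rational solution. Linear programming decides this in exponential time. $\square$

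**Corollary I:**

1. With binary data, no polynomial-time algorithm computes $M^*$ for the instances of Theorem I. The equality $M^*=M_0$ has no polynomial-size certificates verifiable in polynomial time.
2. Unless EXP = NEXP, there is no function $F$ such that $M^*$, or the Pareto front, can be computed in time $(t\,d_{\max})^{F(n)}$. This holds on lines and on their clique completions, with unit landing costs in central cities.
3. There are $\varepsilon>0$ and lines with $n_0$ central cities and arbitrarily large $p$ on which every plan of least makespan uses at least $p^\varepsilon$ different walks.

**Proof:** The first point follows from NP $\ne$ NEXP, a consequence of the nondeterministic time hierarchy [Coo73]. For the second, $(t\,d_{\max})^{F(n_0)}$ is at most exponential in the binary size of the instance.

For the third, take the positive instances built for Proposition II.1. In any tight plan, the $N$ ordinary workers have different positions $u$, and hence different walks. Moreover, $p$ is bounded by a polynomial in $N$. $\square$

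In conclusion, unless EXP = NEXP, no enlargement of the patterns enumerated by ZenoSolver can make it exact on non-symmetric cliques while keeping it polynomial in $t$ for fixed $n$.

## 5 General MultiZenoTravel

We now let the network grow and ask only for an approximate front. A set of plans is a *$\rho$-approximate front* if every plan is matched by one of them within a factor $\rho$ on both objectives. In particular, such a set contains a plan of makespan at most $\rho M^*$.

### 5.1 No Approximation Scheme

**Theorem II:** It is NP-hard to distinguish $M^*=286$ from $M^*\ge287$ on general networks with durations at most $38$ and with $p,t$ in unary. The same holds for their clique completions. Unless P = NP, no polynomial-time algorithm computes a $\rho$-approximate front for any $\rho<287/286$.

**Proof:** Take an explicit instance of Equal Marginals. Build internally disjoint paths from $C_I$ to $C_G$ with the following successive durations:
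$$
\begin{aligned}
P_x\ \ (x\in R):&\quad 26,\mathbf{14},26,\mathbf{17},26,\mathbf{11},26,\mathbf{10},26,26,26;\\
Q_\sigma\ \ (0\le\sigma\le U):&\quad 26,26,26,\mathbf{12},26,\mathbf{9},26,\mathbf{15},26,\mathbf{16},26.
\end{aligned}
$$
Each path has duration $234$. We call its four bold edges *short*.

For each $x$ and $i$, add a *link* from the upper end of the $i$-th short edge of $P_x$ to the lower end of the $i$-th short edge of $Q_{x_i}$. Its duration is the difference of heights, namely $38,33,31,36$ for $i=1,2,3,4$. The instance is graded. With $p=18N$ and $t=20N$, we get $k=2N$, $B=26$ and $M_0=286$. By Proposition II.3, it suffices to show that a tight plan exists if and only if a $1$-solution does.

Consider a tight plan. Links are longer than $B$, so they are never descended. By flow conservation, all edges of $P_x$ are descended the same number $m_x$ of times, and all edges of $Q_\sigma$ the same number $m'_\sigma$. These numbers sum to $2N$.

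Take a walk that descends no separator. The eight short durations are distinct and lie between $9$ and $17$, and the walk has total descent $26$. It therefore makes exactly two descents: for some $i$, the $i$-th short edge of some $P_x$ and the $i$-th short edge of some $Q_\sigma$.

This walk never returns to $C_I$ or leaves $C_G$. So it changes path exactly once, by a link of $P_x$, say the one of index $i'$. Since it descends no separator of $P_x$, we have $i'\ge i$. Since it descends none of $Q_\sigma$, we have $i'\le i$. Hence $\sigma=x_i$, and
$$m'_\sigma=\sum_{x:\,x_i=\sigma}m_x\qquad\text{for all } i\text{ and }\sigma .$$
It follows that $\sum_x m_x=N$ and that the multiplicities $m_x$ form a $1$-solution.

Conversely, take a $1$-solution. For each of its points and each $i$, use the walk just described. This gives $4N$ walks. For each point of the solution and each element of the common multiset, add seven walks, one descending each separator of the corresponding path. This gives $14N$ more.

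The descents form a flow of value $2N$. Every central city is an end of a separator and no link is descended, so Property II gives (1). Proposition I then gives a tight plan. $\square$

### 5.2 Bounds for Every Instance

We finish with two elementary guarantees that a benchmark generator can still offer on any network. The first adapts the wrap-around rule of McNaughton [McN59]. The second is a fluid bound of a kind familiar in scheduling; see for instance [ZQCM26].

For a path $P$ from $C_I$ to $C_G$, let $d(P)$ and $c(P)$ be its duration and cost. Let $\mathcal K$ be the set of vectors that are at least as large, in both coordinates, as some convex combination of the vectors
$$(2t-p)\,\big(d(P)/p,\ c(P)\big).$$

**Theorem III:** For every instance:

1. $M_0\le M^*<M_0+2d_{\max}$.
2. The vector (makespan, cost) of every plan lies in $\mathcal K$. Every point of $\mathcal K$ is matched by a plan within a factor $1+4p/(2t-p)$ on both objectives.

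**Proof of the first point:** Use only a shortest path, which is a line. Let each plane begin with $\lfloor k/p\rfloor$ full round trips. We may then assume $0<k<p$, the case $k=0$ being trivial. In particular, $B<L$.

Lay $k$ copies of the line end to end on $[0,kL]$. For $0\le j<p$, give plane $j$ the edges whose left ends lie in $[jB,(j+1)B)$. Their total duration is less than $B+d_{\max}$. They form either one subpath, possibly empty, or a final subpath of one copy and an initial subpath of the next. On its way to $C_G$, the plane descends each of its subpaths in one run, the initial subpath first.

Each edge is descended $k$ times. Inside a run, one descent ends and the next starts in the same city at the same clock, so they cancel in (1). Every run that starts from a central city starts at clock $0$. So (1) holds, and Proposition I applies. $\square$

**Proof of the second point:** Consider a plan with makespan $M$ and cost $C$. For $\theta_1,\theta_2\ge0$, apply Property I to
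$$w(uv)=\theta_1d(uv)+\theta_2(c_u+c_v)/2 .$$
Each take-off from a central city follows a landing there, so the flights have total weight at most $\theta_1pM+\theta_2C$. Thus
$$\theta_1pM+\theta_2C\ge(2t-p)\min_P\big(\theta_1d(P)+\theta_2c(P)\big).$$
By convex separation, $(M,C)\in\mathcal K$.

Conversely, every point of $\mathcal K$ is at least as large as a combination of two paths $P$ and $Q$, with weights $\pi\ge1/2$ and $1-\pi$. Let $\bar d$ and $\bar c$ be their weighted mean duration and cost. Then $d(P)\le2\bar d$ and $c(P)\le2\bar c$.

Let each plane make $j=2\lceil t/p\rceil-1$ crossings between $C_I$ and $C_G$, of which $\lceil\pi j\rceil$ follow $P$ and the others follow $Q$. This is enough to carry all passengers. Each plane spends time at most $(j+2)\bar d$ and cost at most $(j+2)\bar c$. Since $j+2\le(2t-p)/p+4$, the claimed factor follows. $\square$

## 6 Conclusion and Perspectives

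In this article, we showed that the symmetry between planes and between passengers does not make the true Pareto front of MultiZenoTravel accessible. A formula gives the least makespan up to one round trip on the longest edge. Deciding whether that formula is exact is NEXP-complete for binary data, already for a fixed number of cities on a line. On general networks, an approximation scheme is excluded unless P = NP.

For the design of benchmarks, two options remain. One can restrict the networks, for instance to symmetric cliques. One can also keep arbitrary networks and use the reference set $\mathcal K$, whose relative error vanishes as the number of passengers per plane grows.

Several questions are open. We do not know the smallest number of cities for which Theorem I holds. Our construction also uses both a large fleet and long durations. It leaves open the complexity for binary $t$ when the number of planes is fixed, and when the network is fixed together with its durations.
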